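# Universality of the CHKS smoothing for analytic symmetric cone complementarity problems: a converse to global convergence under weak univalence

Claude

*Autonomous unpublished manuscript*

**Abstract** Global convergence of smoothing algorithms is usually proved under sufficient conditions such as monotonicity or the Cartesian $P_0$ property. We give exact conditions for the case where the reformulated vector equation is to be solved for every right-hand side. We first show that a coercive equation admits a descent algorithm with convex-valued steps, or a uniformly convergent algorithm that is continuous in the right-hand side, if and only if it is weakly univalent and always solvable. Our main result concerns mixed symmetric cone complementarity problems with real analytic data and coercive natural residual. Such algorithms exist if and only if every Chen–Harker–Kanzow–Smale (CHKS) smoothing of the natural residual is a homeomorphism. For affine data the smoothings are then diffeomorphisms, so the smoothing Newton algorithm converges globally whenever any algorithm of the two classes does. Up to scaling, no other smoothing function in the standard spectral family has this property.

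## 1 Necessity of weak univalence

We study the family of vector equations (VEs)

$$H(w)=q,\qquad q\in\mathbb R^N, \tag{1.1}$$

where $H:\mathbb R^N\to\mathbb R^N$ is continuous. Hayashi [16] showed that a weakly univalent VE with a nonempty bounded solution set can be solved through a sequence of injective approximations. This leaves two questions. Is weak univalence needed? And when it holds, where do the injective approximations come from? For second-order cone complementarity problems, [16] obtains them from the Cartesian $P_0$ property. For a single cone, that property is just the monotonicity already assumed in [17].

This section answers the first question for two broad classes of algorithms, by adapting known topological arguments. Sections 2 and 3 contain the main contribution. If a symmetric cone problem has analytic data and a coercive natural residual, and if this residual has any injective approximations at all, then its CHKS smoothings are injective.

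Earlier global results on these smoothings assume a structure on the data: the $P_0$ property on the orthant [18], monotonicity [12, 17], or uniform nonsingularity [6]. The polynomial complexity bound in [7] concerns linear conic programs. The equivalences in [5, 21] are local and concern strongly regular solutions. Our result is global, and it allows singular and nonisolated solutions.

### 1.1 Weak univalence and cell-like sets

We write $B(q,\rho)$ for an open ball and put $B_\rho:=B(0,\rho)$. The function $H$ is *coercive* if $\|H(w)\|\to\infty$ as $\|w\|\to\infty$. It is *weakly univalent* [14] if it is a limit of continuous injections $\mathbb R^N\to\mathbb R^N$, uniformly on bounded sets.

**Assumption A($q$)** *$H$ is weakly univalent, and $H^{-1}(q)$ is nonempty and bounded.*

**Lemma 1.1** *Suppose that Assumption A($q$) holds.*

(i) [9, Cor. 3.6.5] *For $\eta>0$, let $\Omega:=H^{-1}(q)+B_\eta$. There is $\delta>0$ such that $\emptyset\ne\tilde H^{-1}(q)\subseteq\Omega$ for every weakly univalent $\tilde H$ with $\|\tilde H-H\|\le\delta$ on $\operatorname{cl}\Omega$.*

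(ii) [16, Thm. 1.1] *Let continuous injections $h_k$ converge to $H$ uniformly on bounded sets, and let $h_k(w^{k+1})\to q$. Then $\{w^k\}$ is bounded and its accumulation points solve (1.1).*

A nonempty compact set $S\subseteq\mathbb R^N$ is *cell-like* if its inclusion into each of its neighborhoods is null-homotopic. It is *cellular* if it has arbitrarily small neighborhoods homeomorphic to a closed $N$-ball. Cellular sets are cell-like. We use the following published results.

**Lemma 1.2**

(i) [1, 23, 24] *A continuous coercive map $\mathbb R^N\to\mathbb R^N$ whose fibers are all cell-like is a uniform limit of homeomorphisms.*

(ii) [19] *A nonempty compact set is cell-like if each of its open neighborhoods $U'$ contains a connected open neighborhood $U$ for which $U\hookrightarrow U'$ is trivial on $\pi_1$ and on reduced integral homology.*

(iii) [3] *If $S$ is cellular, there is a continuous coercive $\pi:\mathbb R^N\to\mathbb R^N$ with $\pi^{-1}(0)=S$ that maps $\mathbb R^N\setminus S$ homeomorphically onto $\mathbb R^N\setminus\{0\}$.*

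(iv) [4] *Let $T$ be an upper semicontinuous map from a compact metric space to the nonempty compact convex subsets of $\mathbb R^N$. Every neighborhood of its graph contains the graph of a continuous function.*

### 1.2 Two classes of algorithms and a converse theorem

**Definition 1.1** *A "descent algorithm" for a fixed $q$ consists of the following.*

(i) *A continuous merit function $\Theta\ge0$ with bounded sublevel sets and $\Theta^{-1}(0)=H^{-1}(q)$.*

(ii) *An upper semicontinuous map $T$ on $\mathbb R^N$ with nonempty compact convex values. We require $T(w)=\{w\}$ if $\Theta(w)=0$, and $\Theta(w')<\Theta(w)$ for all $w'\in T(w)$ otherwise.*

This is Zangwill's setting [25] with convex sets of admissible steps, such as intervals of step sizes. Any $C^1$ merit function as in (i) whose stationary points are all solutions gives an example, by taking short gradient steps. No relation between the algorithms for different $q$ is required.

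**Definition 1.2** *A "continuous algorithm" is a sequence of continuous maps $g_k:\mathbb R^N\to\mathbb R^N$, where $g_k(q)$ is the $k$-th iterate for the right-hand side $q$. It is "uniformly convergent" if $\{g_k(0)\}$ is bounded and $H(g_k(q))\to q$ uniformly on bounded sets.*

Projection, extragradient and Halpern iterations with prescribed step sizes are continuous algorithms. The definition allows arbitrary memory and full knowledge of $H$. Methods outside both classes, such as general pivoting methods, are not covered by our necessity statements.

**Theorem 1.1** *For a continuous function $H$, the following are equivalent.*

(a) *Assumption A($q$) holds for every $q$.*

(b) *$H$ is coercive, and a descent algorithm exists for every $q$.*

(c) *A uniformly convergent continuous algorithm exists.*

(d) *$H$ is coercive, and every $H^{-1}(q)$ is cell-like.*

The step (b) ⇒ (d) follows the theory of global attractors [13]. The step (c) ⇒ (d) is close to Ferry's theorem on controlled dominations [11], except that we do not assume that $H$ is proper.

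**Proof.** Write $S:=H^{-1}(q)$.

(a) ⇒ (d). Take $\Omega$ and $\delta$ from Lemma 1.1(i). Applying it to $H+q-q'$ gives $H^{-1}(q')\subseteq\Omega$ for $\|q'-q\|\le\delta$. By a finite covering argument, $H$ is coercive.

Let $h$ be a continuous injection within $\delta/4$ of $H$ on $\operatorname{cl}\Omega$. Applying the lemma to $h+q-q'$ gives $\operatorname{cl}B(q,\delta/2)\subseteq h(\Omega)$. By invariance of domain, $h^{-1}(\operatorname{cl}B(q,\delta/2))$ is a topological ball in $\Omega$ with $S$ in its interior. Hence $S$ is cellular.

(d) ⇒ (a), (c). Take homeomorphisms $h_k\to H$ from Lemma 1.2(i), and let $g_k:=h_k^{-1}$.

(a) ⇒ (b). We have just seen that $H$ is coercive and $S$ is cellular. Take $\pi$ from Lemma 1.2(iii) and put $\Theta:=\|\pi\|$. For $w\notin S$, let
$$T(w):=\pi^{-1}\big((1-t(w))\pi(w)\big).$$
By a partition of unity, we can choose $t(w)\in(0,1/2)$ continuous and so small that $\|T(w)-w\|\le\operatorname{dist}(w,S)$. Then $T$ extends continuously by the identity on $S$.

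(b) ⇒ (d). A minimizer of $\Theta$ must lie in $S$, so $S$ is nonempty and compact. The sets $U:=\{\Theta<\eta\}$, $\eta>0$, form a neighborhood basis of $S$. Fix one of them, a closed ball $B\supseteq S$, and a compact sublevel set $L\supseteq B\cup U$.

The graph of $T$ over $L$ is compact. Hence, for some $\gamma>0$, all its points $(w,w')$ satisfy
$$\Theta(w')<\max\{\eta,\Theta(w)-\gamma\},\qquad [w,w']\subseteq U\ \text{ if } w\in S.$$
These conditions define an open set, so they hold with $w'=f(w)$ for some continuous $f$ on $L$, by Lemma 1.2(iv). Thus $f(L)\subseteq L$, $f(U)\subseteq U$, and $f^k(L)\subseteq U$ for large $k$. The inclusion $S\hookrightarrow U$ is homotopic to $f|_S$, and therefore to $f^k|_S$. The latter extends over $B$, so it is null-homotopic.

(c) ⇒ (d). Choose a closed ball $B$ containing all $g_k(0)$, and $R_0\ge3$ with $H(B)\subseteq B_{R_0}$. For $R\ge R_0$, let $C_R$ be the component of $H^{-1}(B_R)$ containing $B$. These sets increase to $\mathbb R^N$. Let $0<\eta<1$, and take $g=g_k$ with $\|H\circ g-\mathrm{id}\|<\eta$ on $\operatorname{cl}B_{R+1}$. We claim that

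$$C_R\text{ is bounded, and }\deg(g,B_{R+1},\cdot)\text{ is a constant }\pm1\text{ on }C_R. \tag{1.2}$$

The set $C_R$ lies in one component $\Lambda_0$ of $\mathbb R^N\setminus g(\partial B_{R+1})$. The product formula for the degree gives
$$1=\deg(H\circ g,B_{R+1},0)=\sum_\Lambda\deg(g,B_{R+1},\Lambda)\deg(H,\Lambda,0),$$
where $\Lambda$ runs over the bounded components. If a term is nonzero, then $\Lambda$ contains a zero of $H$ of the form $g(q')$, and necessarily $\|q'\|<\eta$. The connected set $g(B_\eta)$ contains $g(0)$ and lies in $H^{-1}(B_2)$, so it lies in $C_R$. Hence $\Lambda=\Lambda_0$, which proves (1.2).

Now suppose $\|H(w)\|\le t$, and choose $R\ge t$ with $w\in C_R$. By (1.2), $w\in g(B_{t+1})$. This connected set contains $g(0)$ and lies in $H^{-1}(B_{t+2})$. Therefore $w\in C_{\max\{R_0,t+2\}}$, and $H$ is coercive.

Next put $U_\eta:=H^{-1}(B(q,\eta))$. Take $R$ so large that $U_{3\eta}\subseteq C_R$ and $B(q,3\eta)\subseteq B_R$. Then $g(q)\in U_\eta$ and
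$$U_\eta\subseteq g(B(q,2\eta))\subseteq U_{3\eta}.$$
By coercivity, $S$ is nonempty and the sets $U_\eta$ form a neighborhood basis of it. The inclusions then show that $S$ is connected.

Let $U$ be the component of $U_\eta$ containing $S$, and let $W:=g^{-1}(U)\cap B_{R+1}$. The map $g:W\to U$ is proper of degree $\pm1$. Its composition with $U\hookrightarrow U_{3\eta}$ factors through the ball $B(q,2\eta)$. By Poincaré duality, $g$ is surjective on homology. Hence the inclusion is trivial on reduced homology.

Finally, $g$ lifts to the covering of $U$ associated with the kernel of $\pi_1(U)\to\pi_1(U_{3\eta})$. Its degree is therefore divisible by the number of sheets, and is zero if that number is infinite. So there is one sheet, and the inclusion is trivial on $\pi_1$. Lemma 1.2(ii) completes the proof. ■

## 2 Smoothing Newton algorithm for mixed symmetric cone complementarity problem

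Let $V$ be a Euclidean Jordan algebra of rank $r\ge1$, with unit $e$, trace inner product, and cone of squares $\mathcal K$. We consider the problem

$$\begin{array}{rl}\text{Find}& w=(x,y,p)\in V\times V\times\mathbb R^\ell\cong\mathbb R^N\\ \text{such that}& x\in\mathcal K,\ \ y\in\mathcal K,\ \ \langle x,y\rangle=0,\\ & y=F_1(x,p),\ \ F_2(x,p)=0,\end{array} \tag{2.1}$$

where $F=(F_1,F_2)$ is a continuous map of $V\times\mathbb R^\ell$ into itself. The cone may be any product of orthants, second-order cones and semidefinite cones. In particular, (2.1) contains the problem of [16].

### 2.1 Reformulation and smoothing

For $\mu\ge0$, define
$$P_\mu(z):=\frac{z+(z^2+4\mu^2e)^{1/2}}2,\qquad H_\mu(x,y,p):=\begin{pmatrix}x-P_\mu(x-y)\\F_1(x,p)-y\\F_2(x,p)\end{pmatrix}.$$
Here $P_0$ is the projection onto $\mathcal K$, and $H_{\rm NR}:=H_0$ is the natural residual. For $\mu>0$, $H_\mu$ is its CHKS smoothing. Let
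$$\Gamma_0:=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\},\qquad \Gamma_\mu:=\{(x,\mu^2x^{-1}):x\in\operatorname{int}\mathcal K\}\quad(\mu>0).$$
The spectral decomposition gives, for $\mu\ge0$,

$$P_\mu(z)-P_\mu(-z)=z,\qquad (x,y)\in\Gamma_\mu\iff x=P_\mu(x-y), \tag{2.2}$$

$$\|H_\mu(w)-H_{\rm NR}(w)\|\le\sqrt r\,\mu. \tag{2.3}$$

Thus (2.1) is the equation $H_{\rm NR}(w)=0$. More generally, $H_{\rm NR}(w)=(q_1,q_2,q_3)$ means that
$$(x-q_1,y-q_1)\in\Gamma_0,\qquad y=F_1(x,p)-q_2,\qquad F_2(x,p)=q_3.$$
So the right-hand side shifts both the cone and $F$.

For $a\in\operatorname{int}\mathcal K$, the quadratic representation $Q(a)$ is self-adjoint and positive definite, and it maps $\mathcal K$ onto itself. We use the standard identities [10]
$$Q(a^{-1})=Q(a)^{-1},\qquad Q(a^{1/2})^2=Q(a),$$
$$Q(Q(a)b)=Q(a)Q(b)Q(a),\qquad (Q(a)x)^{-1}=Q(a)^{-1}x^{-1}.$$
They imply, for $\mu\ge0$,

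$$(x,y)\in\Gamma_\mu\iff(Q(a)^{-1}x,\,Q(a)y)\in\Gamma_\mu. \tag{2.4}$$

For $\mu>0$, $P_\mu$ is the inverse of $s\mapsto s-\mu^2s^{-1}$ on $\operatorname{int}\mathcal K$. The derivative of $s^{-1}$ is $-Q(s)^{-1}$. Hence $P_\mu$ is real analytic, and

$$P_\mu'(z)=(I+Q(a))^{-1}\qquad\text{with } a=\mu P_\mu(z)^{-1}. \tag{2.5}$$

### 2.2 A translation identity

The next lemma splits a vector into two parts after a cone automorphism. For $\nu=0$, this device is familiar from the study of the P and GUS properties of linear maps [15].

**Lemma 2.1** *Let $\nu\ge0$, $a\in\operatorname{int}\mathcal K$ and $d\in V$. There are $z^+,z^-\in V$, depending continuously on $(a,d)$, such that*
$$z^+-z^-=d+Q(a)d,\qquad P_\nu(z^+)-P_\nu(z^-)=d.$$

**Proof.** Put $G:=Q(a^{1/2})$, $v:=Gd$, and
$$z^\pm:=G^{-1}P_\nu(\pm v)-GP_\nu(\mp v).$$
By (2.2) and (2.4), $P_\nu(z^\pm)=G^{-1}P_\nu(\pm v)$. The first identity in (2.2) now gives $P_\nu(z^+)-P_\nu(z^-)=G^{-1}v$ and $z^+-z^-=G^{-1}v+Gv$. ■

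Our main tool says that each increment of the smoothed map is exactly an increment of the natural residual over a translated segment.

**Proposition 2.1** *For each $\mu>0$, there is a continuous map $\tau:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ such that, for all $w,w'$ and with $\tau=\tau(w,w')$,*

$$H_\mu(w)-H_\mu(w')=H_{\rm NR}(w+\tau)-H_{\rm NR}(w'+\tau). \tag{2.6}$$

**Proof.** Put $z:=x-y$, $z':=x'-y'$, $s:=P_\mu(z)$, $s':=P_\mu(z')$ and $d:=s-s'$. Consider the Nesterov–Todd scaling point [22]
$$m:=Q(s^{1/2})\big(Q(s^{-1/2})s'\big)^{1/2}.$$
It satisfies $Q(m)s^{-1}=s'$. Taking inverses gives $(s')^{-1}=Q(m)^{-1}s$, so
$$s^{-1}-(s')^{-1}=-Q(m)^{-1}d.$$
With $a:=\mu m^{-1}$, we obtain $z-z'=d+Q(a)d$.

Take $z^\pm$ from Lemma 2.1 with $\nu=0$, and let $\tau:=(0,z-z^+,0)$. This is continuous in $(w,w')$. Since $z^+-z^-=z-z'$, the difference of the first two blocks equals $z^+$ at $w+\tau$ and $z^-$ at $w'+\tau$. Thus the first block on each side of (2.6) is $x-x'-d$. The other blocks agree because $\tau$ moves only $y$ and $y'$, and moves them equally. ■

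### 2.3 Main algorithm

For a linear map $E$ on $V\times\mathbb R^\ell$, let $H_{\mu,E}$ denote $H_\mu$ with $F$ replaced by $F+E$. The following is the algorithm of [16, 17] with the CHKS function. We omit the rules that serve only the local convergence rate.

**Algorithm 1** Choose $w^0\in\mathbb R^N$, $\sigma\in(0,1/2)$, and sequences $\mu_k>0$, $\beta_k>0$, $\varepsilon_k\ge0$ tending to zero. For $k=0,1,\dots$, perform the following steps.

> **Step 1** Set $\Psi:=H_{\mu_k,\varepsilon_kI}-q$ and $v:=w^k$.
>
> **Step 2** While $\|\Psi(v)\|>\beta_k$, solve $\Psi'(v)d=-\Psi(v)$ and replace $v$ by $v+td$. Here $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\|\Psi(v+td)\|^2\le(1-2\sigma t)\|\Psi(v)\|^2$.
>
> **Step 3** Set $w^{k+1}:=v$.

We say that Algorithm 1 *converges globally* if, for every $w^0$, all inner loops are well defined and finite, $\{w^k\}$ is bounded, and its accumulation points solve $H_{\rm NR}(w)=q$.

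**Lemma 2.2** *Suppose that each $H_{\mu_k,\varepsilon_kI}$ is a $C^1$ diffeomorphism of $\mathbb R^N$, and that $H_{\rm NR}^{-1}(q)$ is nonempty and bounded. Then Algorithm 1 converges globally.*

**Proof.** The Newton direction is continuous on the compact set $\{v:\beta_k\le\|\Psi(v)\|\le\|\Psi(w^k)\|\}$. Since $\Psi$ is $C^1$, the step size test holds there for all $t$ below a fixed positive number. Hence $\|\Psi(v)\|$ decreases geometrically and Step 2 is finite. The maps $H_{\mu_k,\varepsilon_kI}$ converge to $H_{\rm NR}$ uniformly on bounded sets, so Lemma 1.1(ii) applies. ■

## 3 Universality of the CHKS smoothing

### 3.1 Injectivity

**Lemma 3.1** *Let $H_{\rm NR}$ be weakly univalent and $\mu>0$. Let $X\subseteq\mathbb R^N\times\mathbb R^N$ be a compact set on which*
$$\psi(w,w'):=H_\mu(w)-H_\mu(w')$$
*does not vanish. Then there is a continuous injection $h:\mathbb R^N\to\mathbb R^N$ with $h(0)=0$ such that $\psi$ and $(w,w')\mapsto h(w-w')$ are homotopic as maps $X\to\mathbb R^N\setminus\{0\}$.*

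**Proof.** Let $\delta:=\min_X\|\psi\|>0$. Choose a continuous injection $f$ within $\delta/3$ of $H_{\rm NR}$ at all points $w+\tau$ and $w'+\tau$ with $(w,w')\in X$. By (2.6), the straight homotopy from $\psi$ to $f(w+\tau)-f(w'+\tau)$ avoids zero. Since $w\ne w'$ on $X$, so does the homotopy
$$f\big(w-w'+t(w'+\tau)\big)-f\big(t(w'+\tau)\big),\qquad 0\le t\le1.$$
Take $h:=f-f(0)$. ■

**Theorem 3.1** *Let $F$ be real analytic and $H_{\rm NR}$ weakly univalent. For every $\mu>0$, each nonempty bounded fiber of $H_\mu$ is a single point.*

**Proof.** We use homology with coefficients in $\mathbb Z_2$. Let $Z=H_\mu^{-1}(q)$ be bounded and contain at least two points. It is a compact real analytic set, so it is triangulable [20]. Let $j<N$ be its dimension.

There is a nonzero reduced class $\alpha\in\tilde H_j(Z)$. For $j=0$, take the sum of two points. For $j\ge1$, take the fundamental class modulo 2, which every compact real analytic set carries by the Borel–Haefliger theorem [2].

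By Alexander duality, some cycle in $\mathbb R^N\setminus Z$ has linking number one with $\alpha$. That is, there are a compact set $C\subseteq\mathbb R^N\setminus Z$ and a class $\beta\in\tilde H_{N-1-j}(C)$ such that
$$\omega:Z\times C\to\mathbb R^N\setminus\{0\},\qquad \omega(w,w'):=w-w',$$
sends $\alpha\times\beta$ to the generator of the $(N-1)$-st homology group.

Apply Lemma 3.1 with $X=Z\times C$. A continuous injection has local degree $\pm1$, so
$$\psi_*(\alpha\times\beta)=h_*\omega_*(\alpha\times\beta)\ne0.$$
On the other hand, $\psi(w,w')=q-H_\mu(w')$ factors through the projection $Z\times C\to C$. This projection sends $\alpha\times\beta$ to zero because $\alpha$ is a reduced class. We have a contradiction. ■

As a first consequence, the hypothesis of the abstract theorem in [16] already makes the central path of an analytic problem unique for small $\mu$.

**Corollary 3.1** *Let $F$ be real analytic, and let $H_{\rm NR}$ satisfy Assumption A($0$). For all sufficiently small $\mu>0$, the system*
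$$x\in\operatorname{int}\mathcal K,\qquad F_1(x,p)=\mu^2x^{-1},\qquad F_2(x,p)=0$$
*has exactly one solution.*

**Proof.** The system is equivalent to $H_\mu(w)=0$. Take $\Omega$ and $\delta$ from Lemma 1.1(i). If $\sqrt r\mu\le\delta$, all solutions lie in $\Omega$ by (2.3). A close injective approximation of $H_{\rm NR}$ has a zero in $\Omega$, so $\deg(H_{\rm NR},\Omega,0)=\pm1$. Hence $H_\mu$ has a zero for small $\mu$, and Theorem 3.1 gives uniqueness. ■

### 3.2 Nonsingularity of the Jacobian matrix

A linear map $A$ has the *$R_0$ property* if (2.1) with $F=A$ has only the zero solution.

**Theorem 3.2** *Let $F$ be $C^1$, let $H_{\rm NR}$ be weakly univalent, and let $\mu>0$.*

(i) *The function $\det H_\mu'$ does not take both positive and negative values.*

(ii) *If $F'(x_0,p_0)$ has the $R_0$ property, then $H_\mu'(x_0,y_0,p_0)$ is nonsingular for every $y_0$.*

**Proof.** (i) Suppose that $H_\mu'$ is nonsingular at $w_1$ and $w_2$. For small $t>0$, apply Lemma 3.1 to the union of the two spheres $\{(w_i+\xi,w_i):\|\xi\|=t\}$. On the $i$-th sphere, $\psi$ has degree $\operatorname{sgn}\det H_\mu'(w_i)$. Both degrees equal the degree of $h$ on $\{\|\xi\|=t\}$.

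(ii) Let $L_\nu$ be the map $H_\nu$ with $F$ replaced by $A:=F'(x_0,p_0)$. With $\bar w:=(x_0,x_0,p_0)$, we have
$$L_0(\xi)=\lim_{t\searrow0}\frac{H_{\rm NR}(\bar w+t\xi)-H_{\rm NR}(\bar w)}t$$
uniformly on bounded sets. Hence $L_0$ is weakly univalent. It is positively homogeneous and vanishes only at zero, so it is coercive. By (2.3), $L_1$ is coercive too. Theorem 3.1 shows that $L_1$ is injective.

Let $\xi=(d,\xi_y,\xi_p)$ lie in the kernel of $H_\mu'(x_0,y_0,p_0)$. By (2.5), for some $a\in\operatorname{int}\mathcal K$,

$$\xi_y=-Q(a)d,\qquad A(d,\xi_p)=(\xi_y,0). \tag{3.1}$$

Take $z^\pm$ from Lemma 2.1 with $\nu=1$, and put $w':=(0,-z^-,0)$. The difference of the first two blocks is $z^-$ at $w'$ and $z^+$ at $w'+\xi$. By Lemma 2.1 and (3.1), $L_1(w'+\xi)=L_1(w')$. Therefore $\xi=0$. ■

### 3.3 Global convergence

We can now prove the main theorem.

**Theorem 3.3** *Let $F$ be real analytic. For $H=H_{\rm NR}$, each of the conditions (a)–(d) of Theorem 1.1 is equivalent to the following.*

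(e) *$H_\mu$ is a homeomorphism of $\mathbb R^N$ for every $\mu>0$.*

*If these conditions hold and $F$ is affine, then every $H_\mu$ with $\mu>0$ is a diffeomorphism, and Algorithm 1 with $\varepsilon_k=0$ converges globally for every $q$.*

**Proof.** Assume (a). Then $H_{\rm NR}$ is coercive by Theorem 1.1, and so is $H_\mu$ by (2.3). By Theorem 3.1, $H_\mu$ is injective. It is an open map by invariance of domain, and its range is closed by coercivity. This proves (e).

Assume (e). By (2.3), $H_{\rm NR}$ is weakly univalent and coercive. The points $H_\mu^{-1}(q)$ remain bounded as $\mu\searrow0$, and their accumulation points lie in $H_{\rm NR}^{-1}(q)$. This proves (a).

If $F$ is affine, coercivity of $H_{\rm NR}$ gives the $R_0$ property of its linear part. Theorem 3.2(ii) and Lemma 2.2 yield the last assertion. ■

Thus, for analytic data, any algorithm as in (b) or (c) can be replaced by the one scheme $g_k=H_{\mu_k}^{-1}$, whose residual is at most $\sqrt r\mu_k$. Moreover, the merit function $\|H_\mu-q\|^2$ of each subproblem has no local minimizer other than its unique zero.

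**Remark** The restrictions on $F$ cannot simply be dropped. Let $F_1(x,p)=x$ and $F_2(x,p)=f(p)$ with $\ell=1$. Condition (a) holds whenever $f$ is nondecreasing and onto. If $f$ is $C^\infty$ and constant on an interval, then $H_\mu$ is not injective. If $f(p)=p^3$, then $H_\mu'$ is singular at $p=0$.

For nonlinear $C^1$ data, regularization restores the equivalence with diffeomorphisms. Fix an orthonormal basis of $V\times\mathbb R^\ell$.

**Theorem 3.4** *Let $F$ be $C^1$, and let $\mathcal E$ be an open subset of the space of diagonal matrices. The following are equivalent.*

(i) *For every $E\in\mathcal E$, the natural residual $H_{0,E}$ satisfies the conditions of Theorem 1.1.*

(ii) *For every $E\in\mathcal E$ and $\mu>0$, $H_{\mu,E}$ is a diffeomorphism of $\mathbb R^N$.*

*If they hold and $\varepsilon_kI\in\mathcal E$ for all $k$, then Algorithm 1 converges globally whenever $H_{\rm NR}^{-1}(q)$ is nonempty and bounded.*

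**Proof.** The implication (ii) ⇒ (i) is proved like (e) ⇒ (a) above.

Assume (i), and fix $E_0\in\mathcal E$ and $\mu>0$. By Lemma 1.2(i) and (2.3), $H_{\mu,E_0}$ is within bounded distance of a homeomorphism. It is therefore coercive and onto. By Sard's theorem, its Jacobian determinant is nonzero at some point $w_1$; let $s$ be its sign. For $E$ near $E_0$ the sign at $w_1$ is unchanged. Theorem 3.2(i) then gives
$$s\det H_{\mu,E}'(w)\ge0\qquad\text{for all }w\text{ and all $E$ near $E_0$}.$$

For fixed $w$, this polynomial is affine in each diagonal entry of $E$. Its value at $E_0$ thus equals its average over a small cube centered at $E_0$. If that value were zero, the polynomial would vanish identically. But for $E=tI$ with $t$ large, $A=F'(x,p)+E$ is positive definite, and (3.1) has only the zero solution. Hence $H_{\mu,E_0}'(w)$ is nonsingular for every $w$.

Hadamard's theorem now gives (ii). The last assertion follows from Lemma 2.2. ■

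**Remark** The Cartesian $P_0$ functions of [16] satisfy (i), with $\mathcal E$ the set of positive diagonal matrices. Indeed, write $u=(x,p)$. Two solutions of $H_{0,E}(w)=q$ satisfy $\langle\Delta u^i,\Delta(F+E)^i\rangle\le0$ in every block, which forces $\Delta u=0$. Coercivity follows from the argument of [8], with the unbounded blocks of $u$ replaced by those of $(q_1,0)$.

### 3.4 Other smoothing functions

The algorithm in [16] allows any convex $C^1$ function $\hat g$ with

$$\lim_{\alpha\to-\infty}\hat g(\alpha)=0,\qquad\lim_{\alpha\to\infty}(\hat g(\alpha)-\alpha)=0,\qquad0<\hat g'<1. \tag{3.2}$$

Let $\hat H_\mu$ be obtained from $H_\mu$ by replacing $P_\mu(z)$ with $\hat P_\mu(z):=\sum_i\mu\hat g(\lambda_i/\mu)c_i$, where $z=\sum_i\lambda_ic_i$ is the spectral decomposition. We show that the choice of $\hat g$ matters in Theorem 3.3.

From now on, $\ell=0$ and $\mathcal K$ is the second-order cone in $\mathbb R^3$. Put $J:=\operatorname{diag}(1,-1,-1)$ and $\det x:=x^\top Jx$. Let $R_\theta$ be the plane rotation through $\theta$.

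**Lemma 3.2** *Let $M_0:=\rho\operatorname{diag}(1,R_\theta)$ with $\rho>0$ and $\cos\theta>-1$. Let $G=Q(a)$ with $a\in\operatorname{int}\mathcal K$. For $F(x)=GM_0Gx$, the map $H_{\rm NR}$ is a homeomorphism.*

**Proof.** Since $H_{\rm NR}$ is positively homogeneous, it suffices to prove injectivity. If injectivity fails, (2.4) gives pairs $(x,y),(x',y')\in\Gamma_0$ with $d:=x-x'\ne0$ and $y-y'=M_0d$. Write $d=(d_0,\bar d)$. Then
$$\rho(d_0^2+\cos\theta\,\|\bar d\|^2)=d^\top M_0d=-x^\top y'-x'^\top y\le0.$$
Hence $\bar d\ne0$ and

$$\rho\det d<d^\top M_0d\le0. \tag{3.3}$$

Since $\det(M_0d)=\rho^2\det d<0$, neither $d$ nor $M_0d$ lies in $\pm\mathcal K$. Thus $x,x',y,y'$ are all nonzero. Complementarity then gives $\det x=\det x'=0$, $y=tJx$ and $y'=t'Jx'$ with $t,t'>0$.

Put $\kappa:=x^\top Jx'$. Then $\det d=-2\kappa$ and $\det(M_0d)=-2tt'\kappa$, so $\kappa>0$ and $tt'=\rho^2$. Consequently
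$$d^\top M_0d=-(t+t')\kappa\le-2\rho\kappa=\rho\det d,$$
which contradicts (3.3). ■

**Remark** For $-1<\cos\theta<0$, these problems satisfy the conditions of Theorem 3.3. They are not monotone, and hence not Cartesian $P_0$. The limit $F(x)=Jx$ has a weakly univalent natural residual, but $H_\mu^{-1}(0)$ is the unbounded surface $\{(x,Jx):x\in\mathcal K,\ \det x=\mu^2\}$. So boundedness is needed in Theorem 3.1.

**Theorem 3.5** *Let $\hat g$ be a $C^1$ function satisfying (3.2) that is not of the form $(\alpha+\sqrt{\alpha^2+4c})/2$ with $c>0$. Then there is a linear problem on the three-dimensional second-order cone for which $H_{\rm NR}$ is a homeomorphism, while $\det\hat H_\mu'$ takes both signs for every $\mu>0$. In particular, $\hat H_\mu$ is not injective and has a singular Jacobian at some point.*

**Proof.** Define $\varphi(t):=t-\hat g^{-1}(t)$ for $t>0$. Then $\varphi'<0$, $\varphi(0+)=\infty$ and $\varphi(\infty)=0$.

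Let $c_{1,2}:=\frac12(1,\mp1,0)$, $z:=\lambda_1c_1+\lambda_2c_2$ with $\lambda_1\ne\lambda_2$, and $t_i:=\hat g(\lambda_i)$. By [12], $D:=\hat P_\mu'(\mu z)$ has the eigenvectors $c_1$, $c_2$ and $(0,0,1)$. Its eigenvalues are $\hat g'(\lambda_1)$, $\hat g'(\lambda_2)$ and $(t_1-t_2)/(\lambda_1-\lambda_2)$. Thus $D^{-1}-I$ has the positive eigenvalues
$$s_1=-\varphi'(t_1),\qquad s_2=-\varphi'(t_2),\qquad s_3=-\frac{\varphi(t_1)-\varphi(t_2)}{t_1-t_2}.$$

Suppose that $s_3^2=s_1s_2$ for all $\lambda_1\ne\lambda_2$. Then, for $t>t_2$,
$$\frac d{dt}\,\frac1{\varphi(t)-\varphi(t_2)}=-\frac1{\varphi'(t_2)(t-t_2)^2}.$$
So $\varphi$ is linear fractional on every interval $(t_2,\infty)$, and hence on $(0,\infty)$. Its limits force $\varphi(t)=c/t$ with $c>0$. This means $\hat g(\alpha)(\hat g(\alpha)-\alpha)=c$, which is the excluded case.

We can therefore choose $z$ with $\gamma:=s_3/\sqrt{s_1s_2}\ne1$. For $G:=Q(s_1^{1/4}c_1+s_2^{1/4}c_2)$, we have
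$$D^{-1}-I=G\operatorname{diag}(1,1,\gamma)\,G.$$
Take $M:=GM_0G$ as in Lemma 3.2, with $\rho=\sqrt\gamma$. At a point with $x-y=\mu z$,
$$\det\hat H_\mu'=-\det(I-D+DM)=-\det D\,(\det G)^2(1+\sqrt\gamma)\big(2\gamma+\sqrt\gamma(1+\gamma)\cos\theta\big).$$
Since $1+\gamma>2\sqrt\gamma$, this is positive for $\cos\theta$ close to $-1$. The choice of $\theta$ does not depend on $\mu$.

On the other hand, (3.2) gives a sequence $\alpha_k\to-\infty$ with $\hat g'(\alpha_k)\to0$. At points with $x-y=\mu\alpha_ke$, we have $\hat P_\mu'=\hat g'(\alpha_k)I$, so $\det\hat H_\mu'\to-1$. Thus both signs occur. An injective map has constant local degree, so $\hat H_\mu$ is not injective. ■

In particular, Theorem 3.3 fails for $\hat g(\alpha)=\ln(e^\alpha+1)$, the other example given in [16].

## References

[1] Armentrout, S.: Cellular decompositions of 3-manifolds that yield 3-manifolds. Memoirs of the AMS **107** (1971)

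[2] Borel, A., Haefliger, A.: La classe d'homologie fondamentale d'un espace analytique. Bulletin de la Société Mathématique de France **89**, 461–513 (1961)

[3] Brown, M.: A proof of the generalized Schoenflies theorem. Bulletin of the AMS **66**, 74–76 (1960)

[4] Cellina, A.: Approximation of set valued functions and fixed point theorems. Annali di Matematica Pura ed Applicata **82**, 17–24 (1969)

[5] Chan, Z.X., Sun, D.: Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM Journal on Optimization **19**, 370–396 (2008)

[6] Chua, C.B., Yi, P.: A continuation method for nonlinear complementarity problems over symmetric cones. SIAM Journal on Optimization **20**, 2560–2583 (2010)

[7] Dai, Y.H., Diao, R., Liu, X.W., Zhang, R.J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)

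[8] Facchinei, F., Kanzow, C.: Beyond monotonicity in regularization methods for nonlinear complementarity problems. SIAM Journal on Control and Optimization **37**, 1150–1161 (1999)

[9] Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

[10] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press (1994)

[11] Ferry, S.: Homotoping ε-maps to homeomorphisms. American Journal of Mathematics **101**, 567–582 (1979)

[12] Fukushima, M., Luo, Z.Q., Tseng, P.: Smoothing functions for second-order cone complementarity problems. SIAM Journal on Optimization **12**, 436–460 (2001)

[13] Garay, B.M.: Strong cellularity and global asymptotic stability. Fundamenta Mathematicae **138**, 147–154 (1991)

[14] Gowda, M.S., Sznajder, R.: Weak univalence and connectedness of inverse images of continuous functions. Mathematics of Operations Research **24**, 255–261 (1999)

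[15] Gowda, M.S., Sznajder, R.: Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. Mathematics of Operations Research **31**, 109–123 (2006)

[16] Hayashi, S.: Global convergence of sequential injective algorithm for weakly univalent vector equation: application to regularized smoothing Newton algorithm. Preprint

[17] Hayashi, S., Yamashita, N., Fukushima, M.: A combined smoothing and regularization method for monotone second-order cone complementarity problems. SIAM Journal on Optimization **15**, 593–615 (2005)

[18] Kojima, M., Megiddo, N., Noma, T.: Homotopy continuation methods for nonlinear complementarity problems. Mathematics of Operations Research **16**, 754–774 (1991)

[19] Lacher, R.C.: Cell-like mappings and their generalizations. Bulletin of the AMS **83**, 495–552 (1977)

[20] Łojasiewicz, S.: Triangulation of semi-analytic sets. Annali della Scuola Normale Superiore di Pisa **18**, 449–474 (1964)

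[21] Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025)

[22] Nesterov, Yu.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Mathematics of Operations Research **22**, 1–42 (1997)

[23] Quinn, F.: Ends of maps, III: dimensions 4 and 5. Journal of Differential Geometry **17**, 503–521 (1982)

[24] Siebenmann, L.C.: Approximating cellular maps by homeomorphisms. Topology **11**, 271–294 (1972)

[25] Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs (1969)
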